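# On the Limits of Traffic Resilience under Separable Mirror Descent with Bounded Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan, Li and Zhu showed that, $T$ rounds after a flow attack, mirror descent (MD) brings a stochastic traffic network within $\tilde{\mathcal O}(T^\beta)$ of the optimal Beckmann potential, for every $\beta\in(-1/2,0)$. We determine how far $\beta$ can be lowered for MD with a separable mirror map and bounded steps. We assume bounded latencies whose slopes are bounded above and away from zero. We require constants polynomial in these bounds, the network size and the total demand. If the slopes are Hölder of order $s-1$, with $1\le s\le2$, the best exponent is exactly $-s/(s+1)$. Thus $-1/2$ cannot be improved for Lipschitz latencies, while smooth latencies allow $-2/3$ and nothing better. The lower bound uses the uniform attack on a network with only $\mathcal O(\log T)$ roads. It covers adaptive steps and every weighted average of the iterates, although another method achieves $\mathcal O(\log T/T)$ on the same network. Entropic MD attains the exponent.

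## I. Introduction

An *Intelligent Navigation System* (INS) divides travel demand among routes and revises the division as travel times are reported. An attacker who overwrites the stored flow sends traffic onto the wrong roads, and the system must learn its way back. Pan, Li and Zhu [1] quantify this recovery through the *Wardrop Non-Equilibrium Solution* (WANES). They prove that *mirror descent* (MD) leaves a potential gap of $\tilde{\mathcal O}(T^\beta)$ after $T$ rounds, for any $\beta\in(-1/2,0)$.

There is reason to hope for much more. The latencies in [1] are strictly increasing. Once their slopes are bounded away from zero, the potential is strongly convex in the edge flows, and the rate $1/T$ is statistically attainable with a constant linear in the number of roads. Statistical lower bounds of order $T^{-1/2}$ therefore say nothing about small networks of this kind.

In this work, we find the rate that MD can guarantee in this setting with polynomial constants. We consider mirror maps that apply the same convex function to every path, such as the entropic and Euclidean maps, together with bounded steps. Let the latency slopes be Hölder of order $s-1$, where $s\in[1,2]$.

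- **Lower bound (Theorem 1).** For every attack budget $a\le1$ and all large $T$, we build a network with $\mathcal O(\log T)$ roads, unit demands and slopes in $[1/4,1]$. After the uniform attack, with high probability, the entire convex hull of the first $T$ iterates has gap $\Omega((a/T)^{s/(s+1)})$. The step rule may know the network and adapt to the past.
- **Upper bound (Theorem 2).** On every network in the class, entropic MD with the Cesàro average of [1] attains this rate, up to logarithms and a polynomial constant. For smooth latencies this improves $T^{-1/2}$ to $T^{-2/3}$.

Our network admits a large rearrangement of path flows that changes the edge flows by an exponentially small amount. Small steps cannot undo this rearrangement in time. Large steps make the traffic fluctuate on a few roads with convex latencies, which raises their average travel time and pushes the rearrangement the wrong way.

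**Outline of this paper.** Section II reviews earlier work, and Section III fixes the model. Section IV presents the network and both bounds. Section V specializes them to Bureau of Public Roads (BPR) latencies. The proofs are in the Appendix.

## II. Related Work

Rates of order $T^{-1/2}$ for stochastic routing appear in [2], [3], and under delay attacks in [4]. Vu et al. [3] call this order optimal on the basis of oracle bounds for general convex problems, and their model allows flat latencies. Azizian et al. [5] obtain local rates for optimistic MD under a second-order condition. Their constants depend on the curvature in the decision variables, which is exponentially small in our network. We know of no earlier lower bound of order $T^{-1/2}$ or $T^{-2/3}$ for MD on networks of logarithmic size with slopes bounded away from zero.

The closest lower bounds are those of Woodworth et al. [6] and Glasgow et al. [7] for local SGD with a constant step. They exploit the bias that noise creates through a nonlinear gradient, and [7] shows that extra smoothness reduces it; see also [8]. Noise-induced drift along flat directions is studied in [9]. We use the same mechanism, but must control it for adaptive steps over exponentially many rounds. Our doubling chain adapts the telescope construction from topology, as used in [10]. The idea of encoding linear systems in multicommodity flows goes back to Itai [11].

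The closest upper bound is due to Flammarion and Bach [12], who prove an $\mathcal O(1/T)$ bound on the squared Hessian distance for dual averaging on quadratic objectives. We borrow their idea of measuring the dual iterate in the inverse Hessian norm. Our analysis also handles nonlinear latencies and bounds the potential gap.

## III. Problem Formulation

### A. Preliminary: Mean Wardrop Equilibrium

We use the model of [1]. A directed graph has edge set $\mathcal E$ and origin-destination (OD) pairs $w\in\mathcal W$, with demands $m_w$ of total $\bar M$. The set $\mathcal P_w$ contains all directed paths of pair $w$. A feasible path flow $\mu\in\Delta$ induces the edge flow $q=\Lambda\mu$.

Edge $e$ has latency $l_e(q_e,\omega)$, where $\omega$ is a random state common to the network. Its mean is $\bar l_e(q_e)$. The mean Beckmann potential is
$$\Phi(\mu)=\sum_{e\in\mathcal E}\int_0^{q_e}\bar l_e(z)\,dz .$$
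Its minimizers are the *Mean Wardrop Equilibria* (MWE), and its minimum is $\Phi^*$.

**Assumption 1** ($(s,L)$-regularity). Let $s\in[1,2]$ and $L\ge1$. For every edge, and all loads up to its largest feasible load,
$$0\le l_e\le L,\qquad 1/L\le\bar l_e'\le L,\qquad |\bar l_e'(q)-\bar l_e'(q')|\le L|q-q'|^{s-1}.$$

For $s=1$ the last condition is redundant. We write $\Gamma=L+|\mathcal E|+\bar M$ for the size of the game.

Let $\mu^*$ be an MWE, with $q^*=\Lambda\mu^*$ and $l^*=\bar l(q^*)$. Every feasible flow satisfies $\langle l^*,q-q^*\rangle\ge0$ and
$$\frac1{2L}\|q-q^*\|^2\le\Phi(\mu)-\Phi^*-\langle l^*,q-q^*\rangle\le\frac L2\|q-q^*\|^2.\tag{1}$$

### B. Mirror Descent

The states $\omega^t$ are i.i.d. In round $t$, the INS observes the path latencies $\ell^t=\Lambda^\top l(\Lambda\mu^t,\omega^t)$ and computes
$$\mu^{t+1}=\arg\min_{\mu\in\Delta}\ \eta_t\langle\mu,\ell^t\rangle+D_\Psi(\mu,\mu^t),\tag{2}$$
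where $D_\Psi$ is the Bregman divergence of the mirror map $\Psi$.

**Definition 1.** An MD scheme is *admissible* if the following hold.

1. The map is *separable*: $\Psi(\mu)=\sum_p\psi(\mu_p)$ for one fixed function $\psi$. This function is continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$, with $\psi''>0$ there and $\psi''\ge1$ on $(0,1]$.
2. Each step $\eta_t\in(0,1/3]$ is a function of the game, the horizon and $\omega^1,\dots,\omega^{t-1}$.

Examples are $\psi(z)=z^2/2$ and the entropic choice $\psi(z)=z\log z-z$. The analysis in [1] also caps the steps. The value $1/3$ is only a normalization (Remark 1).

### C. Resilience to Informational Attacks

As in [1], the attacker replaces an MWE $\mu^*$ by a flow $\mu^\dagger$, and learning restarts from $\mu^1=\mu^\dagger$. The attack has magnitude $a^\dagger=D_\Psi(\mu^*,\mu^\dagger)$. The uniform attack `Unif` spreads each demand equally over its paths. Put
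$$S_t=\sum_{k\le t}\eta_k,\qquad V_t=\sum_{k\le t}\eta_k^2,\qquad \bar\mu^T=\frac1{S_T}\sum_{t\le T}\eta_t\mu^t .$$

**Definition 2** (Resilience [1]). The INS is $(r,T,\delta)$-*resilient* if its trajectory is an $(r,\delta)$-WANES, meaning that $\mathbb P\{\Phi(\bar\mu^T)-\Phi^*<r\}\ge1-\delta$.

## IV. Resilience Analysis

### A. A Network with a Slow Direction

Fix $n\ge2$, $s\in[1,2]$ and $0<\rho\le1/20$. Set
$$\sigma=\tfrac1{20},\qquad\varepsilon=2^{-n},\qquad b=(\rho\varepsilon)^{1/s},\qquad h(x)=\tfrac18\big[(x^2+b^2)^{s/2}-b^s\big].$$

*Vertices and edges.* There are five hubs, indexed by $\mathbb Z_5$. Let $d_k=(-2)^k \bmod 5$. The other vertices are terminals, arranged in levels.

- Level $0$ has one terminal $o$, joined to all five hubs.
- Level $k$, for $1\le k\le n$, has terminals $(k,i)$ with $i\in\mathbb Z_5$. Each has an *upper* edge to hub $i+d_k$ and a *lower* edge to hub $i-d_k$. If $k\ge2$, it also has a *middle* edge to hub $i$.
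- Level $n+1$ has ten terminals $(n+1,i,\pm)$. Each has two *tail* edges, to hubs $i+d_n$ and $i-d_n$.

Edges at even levels point toward the hubs, and edges at odd levels point away from them.

*OD pairs.* Every pair has unit demand, and its even-level terminal is the origin.

- Class $0$ pairs $o$ with each $(1,i)$. The *first* path uses hub $i-d_1$ and the *second* uses $i+d_1$.
- Class $k\ge1$ pairs each $(k,i)$ with both terminals $(k+1,i\pm d_k)$, or with both $(n+1,i,\pm)$ if $k=n$. The first path uses hub $i+d_k$ and the second uses $i-d_k$.

A flow is *symmetric* if all pairs of class $k$ send the same share $z_k$ along their first path. Let $\mu^*$ be the symmetric flow with $z_k^*=\frac12+\rho2^{-k}$, and let $q^*$ be its edge flow.

*Latencies.* The state $\omega$ is uniform on $\{-\sigma,\sigma\}$. With $x=q_e-q_e^*$, define
$$l_e=\begin{cases}2+x/2+h(x)+\omega&\text{on the tail edges of first paths},\\ 2+x/2&\text{on the tail edges of second paths},\\ 2+x&\text{on all other edges}.\end{cases}$$

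For a symmetric flow, write
$$x_k=z_k-z_k^*,\qquad u_k=2x_k-x_{k-1}\quad(1\le k\le n),\qquad u_{n+1}=-x_n-h(x_n)-\omega .$$

**Lemma 1.** *This game has $15n+20$ edges and $10n+5$ OD pairs, each with exactly two paths. It is $(s,4)$-regular, its latencies are convex with slopes in $[1/4,1]$, and $\mu^*$ is an MWE. At a symmetric flow, the latency of the first path minus that of the second equals $g_k$ for every pair of class $k$, where*
$$g_0=-2u_1,\qquad g_k=2u_k-u_{k+1}\quad(1\le k\le n).\tag{3}$$
*Every symmetric flow satisfies $\Phi-\Phi^*\ge\frac34\varepsilon^2x_0^2$.*

The `Unif` attack sets $x_k=-\rho2^{-k}$, so $u_1=\dots=u_n=0$. It displaces class $0$ by $\rho$, yet changes only the tail loads, and those only by $\rho\varepsilon$. By Lemma 1, recovery requires moving $x_0$ back toward zero.

### B. Lower Bound with General Separable $\Psi$

Run an admissible scheme on this game after the `Unif` attack. A superscript $+$ denotes the value in the next round.

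**Lemma 2.** *If $\varepsilon\le\sigma$, all iterates are symmetric. In every round,*
$$|x_k-2^{-k}x_0|\le2\sigma2^{k-n}\quad(1\le k\le n),\qquad |x_0^+-x_0|\le\varepsilon .$$

The noise therefore barely reaches the low levels. To follow their slow motion, we use dual coordinates. Define
$$\chi(z)=\psi'(z)-\psi'(1-z),\qquad\theta_k=\chi(z_k)-\chi(z_k^*),\qquad\kappa=\max_{[1/4,3/4]}\chi'\ge2 .$$
With $v_j=\frac23(2^j-2^{-j})$, we measure progress by
$$Z=\tfrac12v_{n+1}\theta_0+\sum_{k=1}^nv_{n+1-k}\theta_k .$$
Call a round *central* if $|x_0|\le2\rho$ and $|x_0^+|\le2\rho$. Set
$$c_0=\frac{\sigma^2}8,\qquad\gamma=\frac{420\kappa b}{c_0},\qquad\nu=\frac{b^{s-1}}{176\kappa}.$$

**Lemma 3.** *Suppose $\varepsilon\le\sigma$ and $\gamma\le1$. There are functions $J$ and $\alpha$ of the current flow, with $|J|\le2\kappa^2$ and $|\alpha|\le2$, such that every central round satisfies*
$$Z^+-Z\le\nu(J^+-J)+\nu c_0\gamma^3+\xi_t,\qquad \xi_t:=\eta_t\alpha(\mu^t)\omega^t-\nu c_0\eta_t^2 .$$

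The first term telescopes, and the sums of $\xi_t$ form a supermartingale. The remaining progress per round is at most $\nu c_0\gamma^3$, *whatever the step size*. This gives the main result.

**Theorem 1.** *Fix $\psi$ as in Definition 1. There is $c>0$, depending only on $\psi$, with the following property. Let $s\in[1,2]$, $a\in(0,1]$ and $T\ge T_0(\psi,s,a)$. Then one of the $(s,4)$-regular games above has at most $6\log_2T$ edges, its `Unif` attack has $a^\dagger\le a$, and every admissible step rule satisfies*
$$\mathbb P\Big\{\min_{\mu\in\operatorname{conv}\{\mu^1,\dots,\mu^T\}}\Phi(\mu)-\Phi^*\ge c\Big(\frac aT\Big)^{\frac s{s+1}}\Big\}\ge1-e^{-T^{1/7}}.$$

The bound applies to the Cesàro average, to the last iterate, and even to averaging weights chosen in hindsight.

**Remark 1.** Any larger step cap $\bar\eta$ is handled by dividing all latencies by $3\bar\eta$. This gives an $(s,12\bar\eta)$-regular game and divides $c$ by $3\bar\eta$.

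**Remark 2.** Glue several copies of the network at the hubs, with a common state $\omega$. No OD pair gains a path, the copies evolve identically, and their gaps add. For $s=1$ and $W$ pairs in total, the gap is $\Omega(WT^{-1/2}/\log T)$. Hence the linear factor $W$ in [1, Prop. 2(a)] is also necessary at the exponent $-1/2$, up to a logarithm.

### C. Matching Resilience with the Entropic Map

**Theorem 2.** *Consider any $(s,L)$-regular game and any attack with $a^\dagger<\infty$. Run entropic MD with deterministic non-increasing steps. Let $\delta\in(0,1)$ and $\Theta=\log(2T/\delta)$. For an absolute constant $C$, the INS is $(r,T,\delta)$-resilient with*
$$r=\frac{C\Gamma^C}{S_T}\Big[(a^\dagger+\eta_1\Theta)\log(eT)+\sum_{t\le T}\eta_t\Big(\frac{V_t}{S_t}\Big)^s\Big].\tag{4}$$
*In particular:*

*a) If $a>0$ and $a\ge a^\dagger$, the constant step $(a/T)^{1/(s+1)}$ gives*
$$r\le2C\Gamma^C\log(eT)\big[(a/T)^{s/(s+1)}+\Theta/T\big].$$

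*b) The steps $\eta_t=\frac13t^{-1/(s+1)}$, which use neither $T$ nor $a^\dagger$, give*
$$r=\tilde{\mathcal O}\big(\Gamma^C(1+a^\dagger)T^{-s/(s+1)}\big).$$

Part a) matches Theorem 1 in both the horizon and the attack budget. The two theorems together identify the exponent.

**Proposition 1.** *Fix $s\in[1,2]$ and $\delta\in(0,1)$. The following are equivalent.*

1. *Some admissible scheme is $(r,T,\delta)$-resilient to `Unif`, with $r=\operatorname{poly}(\Gamma,\log T)\,T^\beta$, for all $T$, all $L$ and all $(s,L)$-regular games.*
2. $\beta\ge-s/(s+1)$.

## V. Case Study

We examine analytically the latencies used in [1], namely $t_e(1+\alpha_1(1+q_e/C_e)^{\alpha_2})+\omega_e$ with positive parameters. Suppose the noise is bounded and the latencies stay nonnegative. The game is then $(2,L)$-regular for some $L$, and Theorem 2 gives the exponent $-2/3$. The steps $\eta_t\propto t^{-1/3}$ that achieve it are not square-summable, so they lie outside the range analyzed in [1].

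Our hard game for $s=2$ belongs to this BPR family. Here $h(x)=x^2/8$, so ten roads have latency
$$\tfrac32+\tfrac18(q_e+2-z_n^*)^2+\omega ,$$
and all other roads are affine and noiseless. Further smoothness therefore cannot improve the exponent.

For comparison, replace $D_\Psi$ in (2) by $\frac12\|\Lambda(\mu-\mu^t)\|^2$. This is projected stochastic gradient descent on the edge flows, and it uses the same observations. For a $\lambda$-strongly convex objective with stochastic gradients of norm at most $G$, steps $1/(\lambda t)$ and averaging over the last half of the run give expected gap $\mathcal O(G^2/(\lambda T))$ [13]. In our game, $\lambda=1/4$ and $G^2\le16|\mathcal E|$. The game of Theorem 1 with $s=2$ and $a=1$ thus gives the following comparison.

| Method | Gap after $T$ rounds |
|---|---|
| MD with the given $\psi$, any admissible steps, any average | $\Omega(T^{-2/3})$ with high probability |
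| Entropic MD, $\eta_t=\frac13t^{-1/3}$, Cesàro average | $\tilde{\mathcal O}(T^{-2/3})$ with high probability |
| Projected gradient descent on edge flows | $\mathcal O(\log T/T)$ in expectation |

The observations carry enough information for fast recovery. The loss comes from the separable update on path flows.

## VI. Conclusions and Future Work

For separable MD with bounded steps on $(s,L)$-regular games, the best recovery exponent with polynomial constants is $-s/(s+1)$. The endpoint $-1/2$ approached in [1] cannot be passed for Lipschitz latencies, even with slopes in $[1/4,1]$. For smooth latencies the endpoint is $-2/3$.

The hard network grows with $\log T$, so our results do not determine the asymptotic rate on one fixed network. The lower bound does not cover unbounded steps, different steps for different OD pairs, or nonseparable maps such as $\frac12\|\mu\|_p^2$ with $p<2$. The upper bound does not cover slopes that vanish at zero load. It also remains open whether the barrier occurs with a single origin.

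## References

[1] Y. Pan, T. Li, and Q. Zhu, "On the resilience of traffic networks under non-equilibrium learning," arXiv:2210.03214, 2022.

[2] S. Krichene, W. Krichene, R. Dong, and A. Bayen, "Convergence of heterogeneous distributed learning in stochastic routing games," *Allerton*, 2015.

[3] D. Q. Vu, K. Antonakopoulos, and P. Mertikopoulos, "Routing in an uncertain world: Adaptivity, efficiency, and equilibrium," arXiv:2201.02985, 2022.

[4] Y. Pan, T. Li, and Q. Zhu, "Is stochastic mirror descent vulnerable to adversarial delay attacks? A traffic assignment resilience study," arXiv:2304.01161, 2023.

[5] W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos, "The last-iterate convergence rate of optimistic mirror descent in stochastic variational inequalities," arXiv:2107.01906, 2021.

[6] B. Woodworth et al., "Is local SGD better than minibatch SGD?" *ICML*, 2020.

[7] M. Glasgow, H. Yuan, and T. Ma, "Sharp bounds for federated averaging (local SGD) and continuous perspective," arXiv:2111.03741, 2021.

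[8] A. Dieuleveut, A. Durmus, and F. Bach, "Bridging the gap between constant step size stochastic gradient descent and Markov chains," *Ann. Statist.*, 2020.

[9] G. Blanc, N. Gupta, G. Valiant, and P. Valiant, "Implicit regularization for deep neural networks driven by an Ornstein-Uhlenbeck like process," *COLT*, 2020.

[10] A. Newman, "Small simplicial complexes with prescribed torsion in homology," *Discrete Comput. Geom.*, 2019.

[11] A. Itai, "Two-commodity flow," *J. ACM*, 1978.

[12] N. Flammarion and F. Bach, "Stochastic composite least-squares regression with convergence rate O(1/n)," arXiv:1702.06429, 2017.

[13] A. Rakhlin, O. Shamir, and K. Sridharan, "Making gradient descent optimal for strongly convex stochastic optimization," *ICML*, 2012.

## Appendix

### A. Two Technical Lemmas

**Lemma 4.** *Let $X_k$ be martingale differences with $|X_k|\le U_k$, where $U_k$ is predictable. For fixed $\lambda,y>0$,*
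$$\mathbb P\Big\{\exists j:\ \sum_{k\le j}\big(X_k-\tfrac\lambda2U_k^2\big)\ge y\Big\}\le e^{-\lambda y}.$$

*Proof.* This is standard. By Hoeffding's lemma, $\exp\sum_{k\le j}(\lambda X_k-\lambda^2U_k^2/2)$ is a nonnegative supermartingale starting at $1$. Apply Ville's maximal inequality. ∎

**Lemma 5.** *The function $h$ is convex. For $x,y\in[-1,1]$,*
$$|h'(x)|\le\tfrac14,\qquad|h(x)|\le\tfrac14|x|,\qquad|h'(x)-h'(y)|\le|x-y|^{s-1},$$
$$8h(x)\ge b^{s-1}(|x|-2b).$$

*Proof.* Differentiating gives
$$h'=\tfrac s8x(x^2+b^2)^{s/2-1},\qquad h''=\tfrac s8(x^2+b^2)^{s/2-2}\big((s-1)x^2+b^2\big).$$
Thus $|h'|\le\frac14|x|^{s-1}$ and $0\le h''\le\frac14|x|^{s-2}$. Since $h(0)=0$, convexity and the first two bounds follow.

Let $d=|x-y|>0$. If $|x|,|y|\le2d$, then $|h'(x)-h'(y)|\le\frac12(2d)^{s-1}\le d^{s-1}$. Otherwise the segment from $x$ to $y$ stays at distance at least $d$ from zero, and the bound on $h''$ applies.

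Finally, $8h(x)\ge|x|^s-b^s$ and $|x|^s\ge b^{s-1}(|x|-b)$. ∎

### B. Proofs of the Lower Bound

**Proof of Lemma 1.** The counts follow from the construction. Every OD path has the form origin, hub, destination. The paths of a pair therefore correspond to its common hubs. For classes $0$ and $n$ there are plainly two.

For $1\le k<n$, use $d_{k+1}=-2d_k$. The two partners of $(k,i)$ have the following hubs.

| Partner | Upper | Middle | Lower |
|---|---|---|---|
| $(k+1,i+d_k)$ | $i-d_k$ | $i+d_k$ | $i+3d_k$ |
| $(k+1,i-d_k)$ | $i-3d_k$ | $i-d_k$ | $i+d_k$ |

Since $\pm3d_k\notin\{0,\pm d_k\}$ modulo $5$, the common hubs are exactly $i\pm d_k$.

At a symmetric flow, the loads are as follows.

- An upper edge at level $k$ carries $2z_k+(1-z_{k-1})=\frac32+u_k$.
- A lower edge at level $k$ carries $2(1-z_k)+z_{k-1}=\frac32-u_k$.
- A middle edge, or an edge at $o$, lies on one first path and one second path of the same class, so it carries $1$.
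- The tail edges carry $z_n$ and $1-z_n$.

For a pair of class $k\ge1$, the level-$k$ terminal contributes $2u_k$ to the latency difference. If $k<n$, the other terminal contributes middle minus upper, or lower minus middle. Both equal $-u_{k+1}$. If $k=n$, it contributes $x_n+h(x_n)+\omega=-u_{n+1}$. For class $0$, the difference is lower minus upper, which is $-2u_1$. This proves (3).

At any feasible flow, $|q_e-q_e^*|$ is at most $1$ on tail edges and at most $3/2$ elsewhere. Regularity, convexity and the slope bounds follow from Lemma 5. At $\mu^*$ every edge has mean latency $2$, so $\mu^*$ is an MWE.

Iterating $x_k=(x_{k-1}+u_k)/2$ gives
$$x_k-2^{-k}x_0=\sum_{j=1}^k2^{j-k-1}u_j.\tag{5}$$
Take $k=n$ and apply Cauchy–Schwarz to get $\varepsilon^2x_0^2\le\frac43\big(x_n^2+\sum_{j\le n}u_j^2\big)$. By (1),
$$\Phi-\Phi^*\ge\tfrac18\Big(20x_n^2+10\sum_{j\le n}u_j^2\Big)\ge\tfrac34\varepsilon^2x_0^2 .\qquad∎$$

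**Proof of Lemma 2.** The update (2) splits over OD pairs. At a symmetric flow, each pair of class $k$ minimizes
$$\eta_tg_kz+\psi(z)+\psi(1-z)-\chi(z_k)z\qquad\text{over }z\in[0,1].$$
Symmetry is therefore preserved. Since $\chi'\ge2$, the optimality condition gives, even at the boundary,
$$x_k^+=x_k-p_kg_k\qquad\text{for some }0\le p_k\le\eta_t/2\le1/6 .$$
If $z_k^+\in(0,1)$, it also gives
$$\theta_k^+=\theta_k-\eta_tg_k.\tag{6}$$

Put $y_k=2^{n-k}u_k$. We show by induction on time that $|y_k|\le3\sigma$ for $1\le k\le n$. Initially these numbers vanish. Suppose the bound holds in the current round. Then (5) gives
$$|x_k-2^{-k}x_0|\le3\sigma2^{-k-1-n}\sum_{j=1}^k4^j\le2\sigma2^{k-n}.$$
In particular, $|x_n|\le\varepsilon+2\sigma\le3\sigma$. Hence $|y_{n+1}|\le\frac12(\frac54\cdot3\sigma+\sigma)\le3\sigma$. By (3),
$$\begin{aligned}y_k^+&=(1-4p_k-p_{k-1})y_k+4p_ky_{k+1}+p_{k-1}y_{k-1}\qquad(2\le k\le n),\\ y_1^+&=(1-4p_1-2p_0)y_1+4p_1y_2 .\end{aligned}$$
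In each line the coefficients are nonnegative and sum to at most $1$, which closes the induction. Finally, $|x_0^+-x_0|=2p_0|u_1|\le2\sigma\varepsilon\le\varepsilon$. ∎

**Proof of Lemma 3.** Write $\eta=\eta_t$. At both ends of a central round, Lemma 2 gives $|z_k-\frac12|\le3\rho+2\sigma\le\frac14$ for all $k$. Thus (6) holds, $\theta_k$ has the sign of $x_k$, and
$$2|x_k|\le|\theta_k|\le\kappa|x_k|\le\kappa/2.\tag{7}$$
We define $J$ and $\alpha$ below for flows with all $z_k\in[\frac14,\frac34]$, and set them to zero elsewhere.

The weights satisfy $v_0=0$ and $v_1=1$. For $j\ge1$,
$$5v_j=2v_{j-1}+2v_{j+1},\qquad v_{j+1}-2v_j=2^{-j},\qquad2^{j-1}\le v_j\le2^j.\tag{8}$$
Written out, (3) says
$$g_0=2x_0-4x_1,\qquad g_k=5x_k-2x_{k-1}-2x_{k+1}\quad(1\le k<n),\qquad g_n=G+\omega,$$
where $G=5x_n-2x_{n-1}+h(x_n)$.

*Step 1: progress requires a quiet tail.* By (8), the linear terms in $x_1,\dots,x_n$ cancel in $Z^+-Z$. Using $\varepsilon|x_0|\le2b^s$ and Lemma 5,
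$$Z^+-Z=-\eta\big(\varepsilon x_0+h(x_n)+\omega\big)\le\tfrac18b^{s-1}\eta\,(18b-|x_n|)-\eta\omega.\tag{9}$$

*Step 2: the tail controls its neighbor.* Since $5\eta\le2$, (7) gives $|\theta_k-5\eta x_k|=|\theta_k|-5\eta|x_k|$. Hence, for $1\le k<n$,
$$|\theta_k^+|\le|\theta_k|-\eta\big(5|x_k|-2|x_{k-1}|-2|x_{k+1}|\big).$$
Let $K=v_n^{-1}\sum_{k=1}^{n-1}v_k|\theta_k|$. Because $v_k\le2^{k-n}v_n$, we have $0\le K\le\kappa/2$. Summing with the help of (8),
$$K^+-K\le-\frac{2\eta}{v_n}\big(v_n|x_{n-1}|-v_{n-1}|x_n|-|x_0|\big).$$
Now $2v_{n-1}\le v_n$ and $2|x_0|/v_n\le8\rho\varepsilon\le8b$. Therefore
$$2\eta|x_{n-1}|\le K-K^++\eta|x_n|+8b\eta.\tag{10}$$

*Step 3: large steps disturb the tail.* Define the convex $C^1$ function $F$ by
$$F(0)=F'(0)=0,\qquad F''=1+\gamma^{-1}\mathbf 1_{[-2\gamma,2\gamma]}.$$
Put $f=F'(\theta_n)$. By (7), $0\le F(\theta_n)\le\kappa^2$ and $|f|\le2\kappa$.

Let $D=\theta_n^+-\theta_n=-\eta(G+\omega)$ and $R=F(\theta_n^+)-F(\theta_n)-fD$. Taylor's formula with integral remainder gives
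$$R\ge\tfrac12D^2+\frac{\min(|D|,\gamma)^2}{2\gamma}\,\mathbf 1_{\{|\theta_n|\le\gamma\}}.$$
We claim that
$$R+\eta|G|+\eta|\theta_n|\ge c_0(\eta^2+\gamma\eta-\gamma^3).\tag{11}$$

If $|G|>\sigma/2$, then $\eta|G|\ge2c_0\eta$, which suffices because $\eta,\gamma\le1$. Otherwise $|D|\ge\sigma\eta/2$, so $\frac12D^2\ge c_0\eta^2$. Two cases remain.

- If $|\theta_n|>\gamma$, then $\eta|\theta_n|\ge c_0\gamma\eta$.
- If $|\theta_n|\le\gamma$, the second term in the bound on $R$ is at least $c_0\min(\eta,\gamma)^2/\gamma$. This is at least $c_0(\gamma\eta-\gamma^3)$. Indeed, for $\eta\ge\gamma$ use $\eta\le1$, and for $\eta<\gamma$ use $\eta^2/\gamma+\gamma^3\ge2\gamma\eta$.

This proves (11).

*Step 4: combination.* Since $|G|\le6|x_n|+2|x_{n-1}|$ and $|f|+1\le3\kappa$, the left side of (11) is at most
$$F(\theta_n^+)-F(\theta_n)+\eta f\omega+19\kappa\eta|x_n|+6\kappa\eta|x_{n-1}|.$$
Set $J=F(\theta_n)-3\kappa K$, so that $|J|\le2\kappa^2$. By (10), the last display is at most
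$$J^+-J+\eta f\omega+22\kappa\eta|x_n|+24\kappa b\eta .$$
As $c_0\gamma=(22\cdot18+24)\kappa b$, we obtain
$$22\kappa\eta\,(18b-|x_n|)\le J^+-J+\eta f\omega+c_0\gamma^3-c_0\eta^2 .$$
Multiply by $\nu$ and substitute in (9). The lemma follows with $\alpha=\nu f-1$. ∎

**Proof of Theorem 1.** *Parameters.* Take $\rho^2=a/(200\kappa)$, so that $\rho\le1/20$. The `Unif` attack has magnitude
$$a^\dagger\le\frac\kappa2\Big(5\rho^2+10\sum_{k\ge1}4^{-k}\rho^2\Big)\le5\kappa\rho^2\le a .$$
Let $c_1=22c_0^2/(420^3\kappa^2)$. Choose the smallest $n$ with
$$(\rho2^{-n})^2\le(c_1\rho^2/T)^{s/(s+1)}.\tag{12}$$
This condition says $Tb^{2s+2}\le c_1\rho^2$. Since $\rho/\varepsilon=\rho^2/b^s$, it is also equivalent to
$$\nu c_0\gamma^3T\le\rho/(8\varepsilon).\tag{13}$$
We have $n=\frac s{2(s+1)}\log_2T+\mathcal O(1)$ and $b\le T^{-1/6}$. For large $T$, it follows that
$$15n+20\le6\log_2T,\qquad\gamma\le1,\qquad\kappa(n+1)\le\rho/(8\varepsilon).$$
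In particular, $\varepsilon\le\rho\le\sigma$.

*A recovery forces a large deviation.* Suppose $x_0^t>-\rho/2$ for some $t\le T$, and let $t_1$ be the first such time. Let $t_0<t_1$ be the last earlier time with $x_0^{t_0}\le-\rho$. It exists because $x_0^1=-\rho$. Since $x_0$ moves by at most $\varepsilon\le\rho$ per round, the rounds $t_0,\dots,t_1-1$ are central.

From $t_0$ to $t_1$, the coordinate $x_0$ rises by at least $\rho/2$, so $\theta_0$ rises by at least $\rho$. By Lemma 2, each $x_k$ with $k\ge1$ falls by at most $4\sigma2^{k-n}$. Hence $v_{n+1-k}\theta_k$ falls by at most $8\sigma\kappa\le\kappa$, and
$$Z^{t_1}-Z^{t_0}\ge\frac\rho{2\varepsilon}-\kappa n .$$
Sum Lemma 3 over these rounds. Using $4\kappa^2\nu\le\kappa$ and (13),
$$\sum_{t=t_0}^{t_1-1}\xi_t\ge\frac\rho{2\varepsilon}-\kappa(n+1)-\frac\rho{8\varepsilon}\ge\frac\rho{4\varepsilon}.$$

*Probability.* For each fixed starting time, apply Lemma 4 with $X_t=\eta_t\alpha(\mu^t)\omega^t$, $U_t=2\sigma\eta_t$ and $\lambda=\nu/16$. Then $X_t-\frac\lambda2U_t^2=\xi_t$. By a union bound over starting times, the probability that any such sum reaches $\rho/(4\varepsilon)$ is at most
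$$T\exp\Big(-\frac{\nu\rho}{64\varepsilon}\Big)=T\exp\Big(-\frac{\rho^2}{64\cdot176\,\kappa b}\Big)\le e^{-T^{1/7}}$$
for large $T$.

*Conclusion.* Outside this event, all of $\mu^1,\dots,\mu^T$ are symmetric with $x_0\le-\rho/2$. The same then holds throughout their convex hull. By Lemma 1 and the minimality of $n$ in (12), every flow in the hull satisfies
$$\Phi-\Phi^*\ge\tfrac3{16}(\rho\varepsilon)^2\ge\tfrac3{64}\Big(\frac{c_1a}{200\kappa T}\Big)^{s/(s+1)}.$$
The theorem follows with $c=3c_1/(12800\kappa)$. ∎

### C. Proofs of the Upper Bound

**Proof of Theorem 2.** The symbol $\lesssim$ hides a fixed polynomial in $\Gamma$. Define
$$\hat q_t=q^t-q^*,\qquad\pi_t=\langle l^*,\hat q_t\rangle\ge0,\qquad H=\operatorname{diag}\big(\bar l_e'(q_e^*)\big).$$
Decompose the realized edge latencies as
$$l^t=l^*+H\hat q_t+R_t+\zeta_t,\qquad\zeta_t=l^t-\bar l(q^t).\tag{14}$$
Assumption 1 gives $\|R_t\|\le L\|\hat q_t\|^s$. The $\zeta_t$ are martingale differences with $\|\zeta_t\|\le G:=L\sqrt{|\mathcal E|}$. Set
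$$A=a^\dagger+\eta_1\Theta,\qquad B_t=AS_t+S_t^2(V_t/S_t)^s .$$
Since $V_t\le\eta_1S_t$, we have $V_t\Theta\le B_t$.

We apply Lemma 4 a total of $N=1+T+2|\mathcal E|$ times, each with failure probability $\delta/N$. Note that $\log(N/\delta)\lesssim\Theta$. We work on the event that none of these applications fails.

*Step 1: the nonlinear remainder.* The entropic update and Hoeffding's lemma give
$$\begin{aligned}D_\Psi(\mu^*,\mu^{k+1})-D_\Psi(\mu^*,\mu^k)&=\eta_k\langle\ell^k,\mu^*\rangle+\sum_wm_w\log\sum_{p\in\mathcal P_w}\frac{\mu_p^k}{m_w}e^{-\eta_k\ell_p^k}\\&\le-\eta_k\langle l^k,\hat q_k\rangle+\tfrac18\bar M(L|\mathcal E|)^2\eta_k^2 .\end{aligned}$$
Also $\langle\bar l(q^k),\hat q_k\rangle\ge\|\hat q_k\|^2/L$.

Apply Lemma 4 to $-\eta_k\langle\zeta_k,\hat q_k\rangle$, with $U_k=G\eta_k\|\hat q_k\|$ and $\lambda=1/(LG^2\eta_1)$. Then $\frac\lambda2U_k^2\le\eta_k\|\hat q_k\|^2/(2L)$. Summing over $k$ yields
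$$\sum_{k\le t}\eta_k\|\hat q_k\|^2\lesssim A+V_t\qquad(t\le T).$$
Jensen's inequality and $\|\hat q_k\|\lesssim1$ now give
$$\Big(\sum_{k\le t}\eta_k\|R_k\|\Big)^2\lesssim S_t^2\min\Big(1,\frac{A+V_t}{S_t}\Big)^s\lesssim B_t.\tag{15}$$
The last step uses $\min(1,x+y)^s\le4(x+y^s)$ for $x,y\ge0$.

*Step 2: the dual iterate.* Let $Y_k=\sum_{j<k}\eta_j(l^j-l^*)$ and $\|y\|_*^2=\langle y,H^{-1}y\rangle$. The entropic iterate $\mu^k$ minimizes
$$\sum_{j<k}\eta_j\langle\ell^j,\mu\rangle+D_\Psi(\mu,\mu^\dagger)$$
over $\Delta$. Comparing with $\mu^*$ gives $\langle Y_k,\hat q_k\rangle+S_{k-1}\pi_k\le a^\dagger$. Expanding the square and using (14),
$$\|Y_{k+1}\|_*^2-\|Y_k\|_*^2+2\eta_kS_{k-1}\pi_k\le2\eta_ka^\dagger+2\eta_k\langle H^{-1}Y_k,R_k+\zeta_k\rangle+LG^2\eta_k^2.\tag{16}$$

Fix $t\le T$ and let $Q_t=\max_{k\le t+1}\|Y_k\|_*$. Apply Lemma 4 to $2\eta_k\langle H^{-1}Y_k,\zeta_k\rangle$, with $U_k=2\sqrt LG\eta_k\|Y_k\|_*$ and $\lambda=1/(8LG^2V_t)$. Its partial sums up to any $j\le t$ are at most $\frac14Q_t^2+8LG^2V_t\log(N/\delta)$.

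Sum (16) and use (15). For some $C'\lesssim1$ and all $j\le t$,
$$\|Y_{j+1}\|_*^2+2\sum_{k\le j}\eta_kS_{k-1}\pi_k\le\tfrac14Q_t^2+C'\big(Q_t\sqrt{B_t}+B_t\big).$$
Since $\pi_k\ge0$, maximizing over $j$ gives $Q_t^2\lesssim B_t$. Now take $j=t$, and note that $\sum_{k\le t}\eta_k^2\pi_k\lesssim V_t\lesssim B_t$. We conclude that
$$\|Y_{t+1}\|_*^2\lesssim B_t,\qquad P_t:=\sum_{k\le t}\eta_kS_k\pi_k\lesssim B_t.\tag{17}$$

*Step 3: the potential gap.* Let $\bar q=\Lambda\bar\mu^T$. By (14),
$$S_TH(\bar q-q^*)=Y_{T+1}-\sum_{t\le T}\eta_tR_t-\sum_{t\le T}\eta_t\zeta_t .$$
Apply Lemma 4 to both signs of each coordinate of the last sum, with $U_t=L\eta_t$ and $\lambda=\sqrt{\Theta/V_T}$. This gives $\|\sum_t\eta_t\zeta_t\|^2\lesssim V_T\Theta\le B_T$. Together with (15) and (17),
$$\|\bar q-q^*\|^2\lesssim B_T/S_T^2 .$$

For the linear term in (1), summation by parts gives
$$\sum_{t\le T}\eta_t\pi_t=\frac{P_T}{S_T}+\sum_{t<T}\frac{\eta_{t+1}P_t}{S_tS_{t+1}}\lesssim\frac{B_T}{S_T}+\sum_{t\le T}\eta_t\frac{B_t}{S_t^2}.$$
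The ratio $V_t/S_t$ is a running weighted average of non-increasing steps. Hence $B_t/S_t^2$ is non-increasing, and $B_T/S_T\le\sum_t\eta_tB_t/S_t^2$. By (1),
$$\Phi(\bar\mu^T)-\Phi^*\lesssim\frac1{S_T}\sum_{t\le T}\eta_t\Big[\frac A{S_t}+\Big(\frac{V_t}{S_t}\Big)^s\Big].$$
Since $\eta_t/S_t\le1/t$, this proves (4).

Part a) follows by substitution. For part b), $S_t\ge t\eta_t$, and $k\eta_k^2$ is non-decreasing in $k$. Hence $V_t\le t\eta_t^2\log(et)$ and $V_t/S_t\le\eta_t\log(eT)$. As $\eta_t^{s+1}\le1/t$, the last sum in (4) is at most $\log^3(eT)$. Finally, $S_T\ge\frac13T^{s/(s+1)}$. ∎

**Proof of Proposition 1.** Each OD pair has at most $2^{|\mathcal E|}$ paths. Under the entropic map, `Unif` therefore has $a^\dagger\le\bar M|\mathcal E|$. Theorem 2 b) gives the guarantee for every $\beta\ge-s/(s+1)$.

Conversely, fix an admissible scheme and take the games of Theorem 1 with $a=1$. They have $\Gamma=\mathcal O(\log T)$. If $\beta<-s/(s+1)$, then $\operatorname{poly}(\Gamma,\log T)\,T^\beta<cT^{-s/(s+1)}$ for large $T$. The gap falls below this threshold with probability at most $e^{-T^{1/7}}$, which is less than $1-\delta$ for large $T$. ∎
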